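\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\title{A Short Analysis of the\\ Stochastic Proximal Distance Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The stochastic proximal distance algorithm solves constrained estimation problems by alternating a projection with a proximal step on a sampled loss. Jiang and Xu gave a finite error bound for its iterates that holds for every initial penalty. We present a short, self-contained proof of this bound, under the same assumptions and with constants that are no larger. Comparing each iterate with a point between its predecessor and the solution yields both stability and contraction from one inequality. The contraction is strong enough to turn the usual additive error recursion into a maximum, which concavity of the penalty schedule resolves in all rate regimes at once. The companion theorems on almost sure convergence and on the objective follow in a few lines. Neither a Chung-type lemma nor a martingale convergence theorem is used.
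\end{abstract}

\section{Introduction}
Many estimators are defined by minimizing an average loss over a set of admissible parameters. Given data $z_1,\dots,z_n$ and a set $C\subseteq\mathbb{R}^p$, the problem reads
\begin{equation}\label{problem}
\min_{\theta\in C}\; F(\theta)=\frac1n\sum_{i=1}^n f(\theta;z_i).
\end{equation}
The \textit{proximal distance algorithm} \citep{lange,keys} trades the constraint for the penalty $\frac{\rho}{2}\operatorname{dist}(\theta,C)^2$ and lets $\rho$ grow. \citet{jx} introduced a version that samples the loss at each step. Their main quantitative result, Theorem 2 of that paper, bounds the mean squared error of the projected iterates under the schedule $\rho_k=\rho_1k^\gamma$. It is accompanied by theorems on almost sure convergence and on the objective error.

Their proof of the bound has three stages. Two properties of proximal maps and a Gr\"onwall lemma first control the moments of the iterates. The implicit step is then written as an explicit step plus a remainder, and the resulting six-term expansion is estimated term by term. Finally, the recursion so obtained is solved by a lemma quoted from \citet{toulis}.

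In this paper we replace the first two stages by one application of nonexpansiveness, and the third by the remark that a sequence which falls and then rises is largest at one of its ends. All three theorems are recovered in full. As a byproduct, the constants lose a factor that is exponential in $1/\rho_1^2$.

Section 2 reviews the closest existing arguments. Section 3 describes the iteration and the idea of our proof. Section 4 states the results, and Section 5 closes with a discussion. Complete proofs are in the Appendix.

\section{Background and Motivation}
\paragraph{Stochastic Proximal Methods}
A sampled proximal step followed by a projection was studied by \citet{bertsekas} under bounded gradients, and by \citet{pn} under Lipschitz or strong convexity conditions on the individual losses. \citet{ad} place the constraint inside the proximal step. They prove one inequality for stability (their Theorem 1) and another for progress (their Lemma 3.4), and obtain convergence from the theorem of \citet{rs}. Rates for related iterations under quadratic growth of the average loss appear in \citet{patrascu} and \citet{zhu}.

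A second line of work argues directly from nonexpansiveness of the proximal map \citep{rb}. In particular, \citet{kj} and \citet{rsd} write the solution as the proximal image of a perturbed point. This gives very short proofs when the sampled losses are strongly convex, because each proximal map is then a strict contraction. In the present setting only the average loss has curvature, and that argument gives stability but no rate.

\paragraph{Error Recursions}
With decreasing steps, such analyses lead to recursions of the form
\[
\delta_k\le(1-ak^{-\gamma})\,\delta_{k-1}+a'k^{-2\gamma},
\]
whose study goes back to \citet{chung}. Finite bounds are usually found by expanding the recursion into a sum of products, or by an induction that starts once the steps are small. A concise modern treatment is that of \citet{jlmq}. Their Lemma 2.4 treats $\gamma<1$ and $\gamma=1$ separately, shifts the iteration counter, and requires $a>1$ when $\gamma=1$. The theorem considered here allows neither a shift nor a restriction on $\rho_1$.

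\section{The Stochastic Proximal Distance Algorithm}
Let $\xi_1,\xi_2,\dots$ be independent and uniform on $\{1,\dots,n\}$, and put $f_k=f(\cdot\,;z_{\xi_k})$. Write $P_C$ for the Euclidean projection onto $C$. From a fixed $\theta_0$, the algorithm computes
\begin{equation}\label{update}
x_{k-1}=P_C(\theta_{k-1}),\qquad
\theta_k=\argmin_{\theta\in\mathbb{R}^p}\; f_k(\theta)+\frac{\rho_k}{2}\|\theta-x_{k-1}\|^2 .
\end{equation}
With $\theta_*$ denoting the solution of \eqref{problem}, we study the errors
\[
u_k=x_k-\theta_*,\qquad \delta_k=\E\|u_k\|^2,\qquad \zeta_k=\E[F(x_k)-F(\theta_*)].
\]
Each iterate takes finitely many values, so these expectations are finite.

\paragraph{Intuition and Convergence}
The update moves along the gradient $\nabla f_k(\theta_k)$, which is biased because $\theta_k$ depends on the sample. We never estimate this bias. Every point $v$ is the proximal image of $v+\rho_k^{-1}\nabla f_k(v)$, so nonexpansiveness bounds $\|\theta_k-v\|$ in terms of the gradient at $v$ alone. That gradient is unbiased whenever $v$ is chosen before $\xi_k$ is drawn.

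\paragraph{Contrast to Prior Work}
The choice $v=\theta_*$ is the one made by \citet{kj} and \citet{rsd}. We instead slide $v$ along the segment from $\theta_*$ to $x_{k-1}$, where $\nabla F(v)$ detects the curvature of the average loss. Three quarters of the way along, we obtain the contraction factor $1-3\mu/(2\rho_k)$, with $\mu$ as in Assumption \ref{curv} below. The function-value inequality of \citet{pn} and \citet{ad}, combined with quadratic growth, gives $1-\mu/\rho_k$. The surplus lets us absorb the noise at each step instead of summing it over all steps.

\section{Theoretical Analysis}
Assumptions and theorems are numbered as in \citet{jx}. The first assumption fixes the penalty schedule.

\begin{assumption}\label{sched}
The penalties are $\rho_k=\rho_1k^\gamma$, with $\rho_1>0$ and $\frac12<\gamma\le1$.
\end{assumption}

The next makes $\theta_*$ well defined: coercivity gives existence, and strict convexity gives uniqueness.

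\begin{assumption}\label{set}
$F$ is continuous, coercive and strictly convex, and $C$ is a nonempty closed convex set.
\end{assumption}

Two further conditions concern the individual losses.

\begin{assumption}\label{convex}
Each $f(\cdot\,;z_i)$ is convex and differentiable.
\end{assumption}

\begin{assumption}\label{smooth}
Each $\nabla f(\cdot\,;z_i)$ is $L$-Lipschitz.
\end{assumption}

The following comparison is the only property of the update that we use.

\begin{proposition}\label{compare}
Let Assumptions \ref{set} and \ref{convex} hold. For $t\in[0,1)$ and $v=\theta_*+tu_{k-1}$,
\begin{align}
\|u_k\|&\le t\|u_{k-1}\|+\bigl\|(1-t)u_{k-1}-\rho_k^{-1}\nabla f_k(v)\bigr\|,\label{path}\\
\delta_k&\le\delta_{k-1}-\frac{2}{\rho_k}\E\ip{\nabla F(v)}{u_{k-1}}+\frac{\E\|\nabla f_k(v)\|^2}{(1-t)\rho_k^2}.\label{mean}
\end{align}
\end{proposition}

We need it at $t=0$ and $t=\frac34$. To record these cases, define
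\[
G^2=\frac1n\sum_{i=1}^n\|\nabla f(\theta_*;z_i)\|^2,\quad
s=\sum_{k\ge1}k^{-2\gamma},\quad
R^2=\delta_0+\frac{G^2s}{\rho_1^2},\quad
\sigma^2=8(G^2+L^2R^2).
\]

\begin{proposition}\label{steps}
Let Assumptions \ref{sched}--\ref{smooth} hold, and put $v_k=\theta_*+\frac34u_{k-1}$ and $D_k=\ip{\nabla F(v_k)}{u_{k-1}}$. For all $k\ge1$:

(a) $\delta_k\le\delta_{k-1}+G^2/\rho_k^2$, and hence $\delta_k\le R^2$;

(b) $\delta_k\le\delta_{k-1}-2\,\E D_k/\rho_k+\sigma^2/\rho_k^2$.
\end{proposition}

Part (a) is the analogue for \eqref{update} of the stability bound of \citet{ad}. These estimates already give convergence.

\begin{theorem}\label{as}
If Assumptions \ref{sched}--\ref{smooth} hold, then $x_k\to\theta_*$ with probability one.
\end{theorem}

A rate requires curvature, which is imposed only in the direction of the solution.

\begin{assumption}\label{curv}
There is $\mu>0$ such that
\[
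\ip{\nabla F(\theta)}{\theta-\theta_*}\ge F(\theta)-F(\theta_*)+\frac\mu2\|\theta-\theta_*\|^2\qquad\text{for every }\theta\in C.
\]
\end{assumption}

Write $\beta=\mu/\rho_1$ and $q=1+\beta$. Let $\phi_\gamma(k)=k^{1-\gamma}$ for $\gamma<1$, and $\phi_1(k)=\log k$. The constants of \citet{jx} are
\begin{gather*}
r^2=e^{4L^2s/\rho_1^2}\Bigl(\delta_0+\frac{4G^2s}{\rho_1^2}\Bigr),\qquad c^2=2(G^2+L^2r^2),\\
m=5c^2+2L^2r^2+2LGr,\qquad A=\frac{ms}{\rho_1^2}\,q^{k_0},
\end{gather*}
where their statement leaves the constant $k_0>0$ unspecified. We can now state the main theorem.

\begin{theorem}\label{main}
Let Assumptions \ref{sched}--\ref{curv} hold, and put $K=2\sigma^2/\mu+G^2/\rho_1$. For all $k\ge1$,
\begin{equation}\label{new}
\delta_k\le\max\Bigl\{\frac{K}{\rho_k},\;\; q^{-\phi_\gamma(k)}\max\Bigl(\delta_0,\frac{qK}{\rho_1}\Bigr)\Bigr\}.
\end{equation}
In particular, for any $k_0>0$ with $s\min(1,\beta)\,q^{k_0-1}\ge2$,
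\begin{equation}\label{old}
\delta_k\le\frac{2m(1+\frac{\mu}{\rho_1})}{\mu\rho_1}\,k^{-\gamma}+\Bigl(1+\frac{\mu}{\rho_1}\Bigr)^{-\phi_\gamma(k)}(\delta_0+A).
\end{equation}
\end{theorem}

Inequality \eqref{old} is the bound of \citet{jx}. Nothing is lost in the choice of $k_0$: Appendix \ref{index} checks that every value supplied by their proof satisfies our condition. The objective is controlled in turn by the iterates.

\begin{theorem}\label{obj}
If Assumptions \ref{sched}--\ref{curv} hold, then $\zeta_k\le G\sqrt{\delta_k}+L\delta_k$. Consequently, with $U_k$ and $V_k$ denoting the two summands on the right of \eqref{old},
\[
\zeta_k\le G\sqrt{U_k}+G\sqrt{V_k}+LU_k+LV_k .
\]
\end{theorem}

The bound in the original Theorem 3 is this one plus $c^2k^{-\gamma}/\rho_1$.

The proofs also cover independently drawn uniform minibatches of any fixed size. The batch average $f_k$ is convex with an $L$-Lipschitz gradient and has mean $F$. Moreover $\E\|\nabla f_k(\theta_*)\|^2\le G^2$ by Jensen's inequality.

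\paragraph{Novelty of Theoretical Devices}
The shortest route to \eqref{old} that we can assemble from earlier work adapts the two inequalities of \citet{ad} to \eqref{update}, derives quadratic growth from Assumption \ref{curv}, and then proves a Chung-type lemma regime by regime. Here both one-step bounds are instances of \eqref{mean}, and the last stage reduces to comparing neighboring terms of a sequence. There is no sum of products to estimate, no burn-in period, and no separate argument for $\gamma=1$ or for small $\rho_1$.

We have not found the intermediate comparison point, or this use of the concavity of $\rho_k$, in earlier analyses. The other ingredients are known, and we reprove them in the form needed. Assumption \ref{curv} is the quasi-strong convexity of \citet{nng}, who showed that it implies quadratic growth. Absorbing a disturbance into surplus decay is a standard device in input-to-state stability \citep{jw}. The proof of Theorem \ref{as} is an excursion argument in the style of \citet{bt}.

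\section{Discussion}
The guarantees for the stochastic proximal distance algorithm rest on two facts: the update is nonexpansive, and the increments of the penalty do not increase. The short proof also sharpens the account of stability. The constants in \eqref{old} contain $\exp(4L^2s/\rho_1^2)$, whereas those in \eqref{new} grow only polynomially as $\rho_1\to0$. We have not tried to optimize the numerical factors.

Convexity of $C$ is essential to the argument. It keeps the comparison point feasible and makes the projection nonexpansive. The sparsity and rank constraints explored numerically by \citet{jx} therefore lie outside our analysis, as they lie outside theirs.

\appendix
\section*{Appendix}
\section{Proofs of Theoretical Results}

\subsection{Proof of Proposition \ref{compare}}
\begin{proof}
Stationarity in \eqref{update} reads $\theta_k+\rho_k^{-1}\nabla f_k(\theta_k)=x_{k-1}$. Subtracting $v+\rho_k^{-1}\nabla f_k(v)$ gives
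\[
(\theta_k-v)+\rho_k^{-1}\bigl[\nabla f_k(\theta_k)-\nabla f_k(v)\bigr]=(1-t)u_{k-1}-\rho_k^{-1}\nabla f_k(v).
\]
The two summands on the left have nonnegative inner product because $f_k$ is convex. The right side therefore has norm at least $\|\theta_k-v\|$. This is at least $\|x_k-v\|$, since $v\in C$ and $P_C$ is nonexpansive. The triangle inequality $\|u_k\|\le\|v-\theta_*\|+\|x_k-v\|$ now gives \eqref{path}.

Square \eqref{path} using $(ta+b)^2\le ta^2+b^2/(1-t)$, which is convexity of the square:
\[
\|u_k\|^2\le\|u_{k-1}\|^2-\frac{2}{\rho_k}\ip{\nabla f_k(v)}{u_{k-1}}+\frac{\|\nabla f_k(v)\|^2}{(1-t)\rho_k^2}.
\]
Since $\xi_k$ is independent of $(u_{k-1},v)$, taking expectations yields \eqref{mean}.
\end{proof}

\subsection{Proof of Proposition \ref{steps}}
\begin{proof}
For (a), take $t=0$ in \eqref{mean}. Optimality of $\theta_*$ over $C$ gives $\ip{\nabla F(\theta_*)}{u_{k-1}}\ge0$, which proves the one-step bound. Summing it gives $\delta_k\le R^2$. For (b), take $t=\frac34$. By Assumption \ref{smooth} and part (a),
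\[
4\,\E\|\nabla f_k(v_k)\|^2\le8G^2+8L^2\delta_{k-1}\le\sigma^2.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{as}}
\begin{proof}
By convexity, $D_k=\frac43\ip{\nabla F(v_k)}{v_k-\theta_*}\ge\frac43[F(v_k)-F(\theta_*)]\ge0$. Summing Proposition \ref{steps}(b) shows that $\sum_kD_k/\rho_k$ has finite mean, so it is finite almost surely. Fix such an outcome and $\varepsilon>0$, and let $I=\{k\ge1:\|u_{k-1}\|\ge\varepsilon\}$.

Since $F$ is continuous and coercive, with a unique minimizer over the closed set $C$, the gap $F-F(\theta_*)$ is bounded away from zero on $\{v\in C:\|v-\theta_*\|\ge\frac34\varepsilon\}$. Hence $\sum_{k\in I}1/\rho_k<\infty$. As $\sum_k1/\rho_k=\infty$, infinitely many indices lie outside $I$.

For large $k$, let $j=j(k)$ be the last index outside $I$ with $j\le k$, so that $j(k)\to\infty$. Put $M=\max_i\|\nabla f(\theta_*;z_i)\|$. Applying \eqref{path} with $t=0$ at steps $j,\dots,k$ gives
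\[
\|u_k\|\le\varepsilon+\frac{M}{\rho_j}+\sum_{i\in I,\;i>j}\frac{M}{\rho_i}.
\]
The right side tends to $\varepsilon$, which was arbitrary.
\end{proof}

\subsection{Proof of Theorem \ref{main}}
\begin{proof}
We first bound $D_k$ from below. Let $w=v_k-\theta_*$. The function $\psi(\tau)=[F(\theta_*+\tau w)-F(\theta_*)]/\tau$ is nonnegative on $(0,1]$, and Assumption \ref{curv} at $\theta_*+\tau w$ says exactly that $\psi'(\tau)\ge\frac\mu2\|w\|^2$. Thus $\psi(1)\ge\frac\mu2\|w\|^2$. Assumption \ref{curv} at $v_k$ then gives $\ip{\nabla F(v_k)}{w}\ge\mu\|w\|^2$, that is, $D_k\ge\frac34\mu\|u_{k-1}\|^2$. Proposition \ref{steps}(b) becomes
\begin{equation}\label{rec}
\delta_k\le\Bigl(1-\frac{3\mu}{2\rho_k}\Bigr)\delta_{k-1}+\frac{\sigma^2}{\rho_k^2}.
\end{equation}

Put $\lambda_k=\max(1-\mu/\rho_k,0)$. If $\delta_{k-1}\ge2\sigma^2/(\mu\rho_k)$, then \eqref{rec} gives $\delta_k\le\lambda_k\delta_{k-1}$. Otherwise Proposition \ref{steps}(a) gives $\delta_k\le K/\rho_k$. So $\delta_k\le\max\{\lambda_k\delta_{k-1},K/\rho_k\}$ for every $k\ge1$, and iterating yields
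\[
\delta_k\le\max\{\lambda_1\cdots\lambda_k\,\delta_0,\;h_1,\dots,h_k\},\qquad h_j=\frac{K}{\rho_j}\,\lambda_{j+1}\cdots\lambda_k .
\]
Neighboring terms are related by
\[
h_{j-1}=\frac{\max(\rho_j-\mu,0)}{\rho_{j-1}}\,h_j .
\]
Thus $h_{j-1}\ge h_j$ when $\rho_j-\rho_{j-1}\ge\mu$, and $h_{j-1}\le h_j$ otherwise. The increments $\rho_j-\rho_{j-1}$ are nonincreasing because $\gamma\le1$. The sequence $h_1,\dots,h_k$ therefore first falls and then rises, and its maximum is $h_1$ or $h_k=K/\rho_k$. Finally, $\lambda_j\le e^{-\beta j^{-\gamma}}\le q^{-j^{-\gamma}}$ and $\sum_{j=1}^kj^{-\gamma}\ge\max(k^{1-\gamma},\log k)$, so
\[
\lambda_1\cdots\lambda_k\le q^{-\phi_\gamma(k)},\qquad h_1\le\frac{K}{\rho_1}\,q^{1-\phi_\gamma(k)}.
\]
This proves \eqref{new}.

It remains to compare constants. Since $R\le r$, we have $m\ge10(G^2+L^2R^2)$, and so $\mu K=16(G^2+L^2R^2)+\beta G^2\le2m\max(1,\beta)$. Therefore
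\[
\frac{K}{\rho_k}\le\frac{2mq}{\mu\rho_1}\,k^{-\gamma},\qquad
\frac{qK}{\rho_1}\le\frac{2mq}{\rho_1^2\min(1,\beta)}\le A,
\]
and \eqref{old} follows.
\end{proof}

\subsection{Proof of Theorem \ref{obj}}
\begin{proof}
We have $\|\nabla F(\theta_*)\|\le G$, so convexity and Assumption \ref{smooth} give
\[
F(x_k)-F(\theta_*)\le\ip{\nabla F(x_k)}{u_k}\le(G+L\|u_k\|)\,\|u_k\|.
\]
Take expectations and use $\E\|u_k\|\le\sqrt{\delta_k}$. The second claim follows from \eqref{old} and $\sqrt{U_k+V_k}\le\sqrt{U_k}+\sqrt{V_k}$.
\end{proof}

\section{Comparison with the Original Choice of $k_0$}\label{index}
This section is not needed for the proofs above. \citet{jx} obtain $k_0$ from their Lemma 4, as an integer $k_0\ge2$ satisfying
\begin{equation}\label{theirs}
k_0^{2\gamma}\bigl[(k_0-1)^{-\gamma}-k_0^{-\gamma}\bigr]<\beta .
\end{equation}
We verify that any such integer is admissible in Theorem \ref{main}. Put $N=k_0-1$. By the mean value theorem and $\gamma>\frac12$,
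\[
\beta>(k_0/N)^\gamma\,(k_0^\gamma-N^\gamma)\ge\gamma\,k_0^{2\gamma-1}N^{-\gamma}\ge\gamma N^{-1/2}.
\]
Also $s\ge\int_1^\infty x^{-2\gamma}\,dx=1/(2\gamma-1)\ge\gamma^{-2}$, so $sN\beta^2\ge1$.

If $\beta\le1$, then $q^N\ge2N\beta$. This is immediate for $N=1$, and for $N\ge2$ it follows from Bernoulli's inequality in the form $q^N\ge(1+N\beta/2)^2$. Hence $s\beta q^N\ge2$. If $\beta>1$, then $sq^N\ge q>2$. In both cases $s\min(1,\beta)\,q^{k_0-1}\ge2$, as required.

When $\gamma=1$, the left side of \eqref{theirs} equals $k_0/(k_0-1)>1$. The lemma as quoted there thus supplies no index if $\gamma=1$ and $\mu\le\rho_1$. Theorem \ref{main} covers this case as well.

\end{document}
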